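# Differentially Private M-Estimators: A Range–Accuracy Formula for Finite-Rank Releases and for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately a single private release can reproduce each member of a given class of M-estimators. We use concentrated differential privacy at a fixed level, and data whose density is bounded relative to a known reference distribution. For a general class of score functions we define a quantity Γ, the best way of splitting the class between a Hilbert space factorization norm and an empirical process. Gaussian noise on fixed features, combined with ordinary synthetic data, has error O(Γ) for each score. Conversely, if analysts take linear combinations of κ released statistics, the error is at least of order Γ/log²κ, however biased or nonlinear those statistics are. For linear scores and a Gaussian reference distribution, Γ is a lower bound up to logarithmic factors with no restriction on the analysts. As applications, we evaluate Γ for multi-index regression scores and show that plugging in a weighted synthetic data set can be polynomially worse than the best procedure.

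## 1 Introduction

A statistical agency seldom knows which analyses will be run on its data. At best it knows a range of possible analyses, and one release must serve all of them. Lei [1] showed that a perturbed histogram [2] on $[0,1]^d$ serves every suitably regular M-estimator with a bounded Lipschitz score. Each estimator has privacy error about $n^{-2/(d+2)}$, while a release built for a single estimator can do much better.

That paper ends by pointing to a trade-off between accuracy and the range of supported analyses. It also asks for lower bounds, and whether plugging in the perturbed values is the best form of inference. These questions are hard to address with the usual theory of private query release, because the guarantee concerns *each* analysis rather than all analyses at once. Independent noise in many cells averages out in each estimator, even when the largest error over the class is of constant order.

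We give a formula for this trade-off. Write each score as a linear function of a common feature vector plus a remainder. The first part is charged the Gaussian noise needed to release the features. The second part is charged its uniform sampling error. Let $\Gamma$ be the smallest total charge. We measure error against the non-private answer on the same sample, and prove three results under a mild regularity condition on the class.

1. For a fixed level of concentrated differential privacy, and densities bounded relative to a known reference distribution, error $O(\Gamma)$ is attainable up to an arbitrarily small discretization term (Theorem 4).
2. If all answers are linear combinations of $\kappa$ released statistics, the error is at least of order $\Gamma/\log^2(2\kappa)$ (Theorem 3). The class, the reference distribution and the statistics are otherwise arbitrary, and the coefficients may depend on the analysis in any way.
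3. For linear scores of $d$-dimensional standard Gaussian data, every private procedure has error at least of order $\Gamma/\log^{3/2}(2nd)$ (Theorem 7).

Thus, for releases of polynomial rank and for the Gaussian model, two familiar devices account for everything that can be achieved, up to logarithmic factors. The lower bounds take an accurate private procedure and extract a feature vector from it.

We also give two applications. For Lipschitz scores depending on $r\ge3$ analyst-chosen linear combinations of $d$ covariates, $\Gamma\asymp\min(n^{-1/r},n^{-2/d})$ at a fixed privacy level. For another class, error $O(\sqrt{\log n/n})$ is attainable, while every plug-in release has constant error even if negative weights are allowed.

### 1.1 Related Work

Simultaneous accuracy over a class of queries is studied in [3, 4], and for Lipschitz, smooth and kernel classes in [5, 6, 7]. Closer to our aim are results that apply to every workload. Nikolov, Talwar and Zhang [8] approximate the optimal error averaged over the queries. Edmonds, Nikolov and Ullman [9] show that factorization mechanisms are nearly optimal in the non-interactive local model and in the high-accuracy central model. Błasiok et al. [10] characterize sample complexity up to factors that include powers of the inverse accuracy. These results do not determine the error of each query in a class whose metric entropy is polynomial in $n$, as happens for M-estimators.

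Per-query guarantees appear for the class of all statistical queries in [11] and for sparse queries in [12]. The closest lower bound is that of Nikolov and Tang [13], who prove that Gaussian noise is nearly optimal among *unbiased* mechanisms. Lemma 2 below is the Hammersley–Chapman–Robbins argument that they use. Our main task is to account for arbitrary bias.

Several other ideas are borrowed. The proof of Theorem 3 adapts Pisier's bound on the Rademacher projection [14]. The Gibbs measures in Section 3.2 are inspired by Eldan's stochastic localization [15]. The privacy of posterior sampling is known from [16, 17].

## 2 Preliminaries

### 2.1 Definition of Privacy

A database is a vector $D=(X_1,\dots,X_n)\in\mathcal X^n$, with empirical distribution $P_n$. We write $Pf=\int f\,dP$. Let $D^{i,x}$ be $D$ with its $i$th entry replaced by $x$. A mechanism outputs $Z$ with conditional law $Q_D$. The data and output spaces are standard Borel, and $0<\alpha\le1$ throughout.

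**Definition 1** (Concentrated differential privacy [18]). A mechanism is *$\alpha$-CDP* if, for all $D,i,x$ and $s>1$, the Rényi divergence of order $s$ of $Q_{D^{i,x}}$ from $Q_D$ is at most $s\alpha^2/2$.

We use three facts from [18]. Pure $\alpha$-differential privacy, the notion used in [1], implies $\alpha$-CDP, so our lower bounds apply to it. Squared privacy parameters add under composition. Adding $N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-CDP.

### 2.2 Releases and Their Risk

Fix a reference distribution $\mu$ and a class $\mathcal F$ of real functions on $\mathcal X$. We assume the following.

**(A1)** The records are independent with a common law in $\mathcal P_B=\{P:P\le B\mu\}$, where $\mu$ and $B\ge1$ are known.

**(A2)** $\mathcal F$ is countable and $\mu(\sup_f f^2)<\infty$. For every $\eta>0$ there is a finite partition of $\mathcal X$ whose cell averages $\bar f$ under $\mu$ satisfy $\mu(\sup_f|f-\bar f|^2)\le\eta^2$.

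We identify a separable class with a countable dense subclass. Condition (A2) then holds for bounded classes on finite sets, bounded Lipschitz classes on cubes, and bounded sets of linear functions of a Gaussian vector.

A *release* is a mechanism together with a decoder $A_f(Z)$ for each $f\in\mathcal F$. Put $\varepsilon_f=A_f(Z)-P_nf$ and define the risk by

$$
R_D^2=\sup_{f\in\mathcal F}E[\varepsilon_f^2\mid D],\qquad R(P)=\big(E_{D\sim P^n}R_D^2\big)^{1/2}. \tag{1}
$$

The choice of analysis may therefore depend on the sample, but not on the privacy noise. A lower bound on $R(\mu)$ is also a lower bound on the worst-case per-query error $\sup_DR_D$.

The *rank* of a release is the dimension of the linear span of its decoders. A weighted synthetic data set on a fixed grid of $N$ points has rank at most $N$. If $Z$ consists of $N$ numbers and each decoder is a polynomial of degree at most $q$, the rank is at most $(N+1)^q$. The rank places no restriction on how $Z$ depends on $D$.

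Our lower bounds use privacy only through the next lemma. Let

$$
\psi_f(D)=E[A_f(Z)\mid D],\qquad \lambda_{i,x}=\frac{dQ_{D^{i,x}}}{dQ_D}(Z)-1 .
$$

**Lemma 2.** *For an $\alpha$-CDP release and any $D$ with $R_D<\infty$,*

$$
\psi_f(D^{i,x})-\psi_f(D)=E[\varepsilon_f\lambda_{i,x}\mid D],\qquad E[\lambda_{i,x}^2\mid D]\le2\alpha^2 .
$$

*Proof.* Definition 1 with $s=2$ bounds the second moment by $e^{\alpha^2}-1\le2\alpha^2$. The identity follows from a change of measure and $E[\lambda_{i,x}\mid D]=0$. ∎

### 2.3 M-estimators

An M-estimator $\hat\theta$ minimizes $M_n(\theta)=P_nm(\cdot,\theta)$. The *range* described by $\mathcal F$ consists of those contrasts $m$ for which every coordinate of the score $\nabla_\theta m(\cdot,\theta)$ belongs to $\mathcal F$, up to an additive constant.

This range contains $m(x,\theta)=\theta^2/2-\theta f(x)$, whose M-estimator is $P_nf$. Lower bounds for (1) are therefore lower bounds for M-estimation. Corollary 6 passes in the other direction.

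## 3 The trade-off between range and accuracy

For a class $\mathcal G$, write $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu g|$ and

$$
W_n(\mathcal G)=\big(E_{D\sim\mu^n}\|P_n-\mu\|_{\mathcal G}^2\big)^{1/2}.
$$

A *splitting* of $\mathcal F$ of size $\gamma$ is a representation

$$
f(x)=\langle a_f,\phi(x)\rangle+g_f(x),\qquad \sup_x\|\phi(x)\|\le1,\quad \sup_f\|a_f\|\le\gamma,
$$

where $\phi$ is a measurable map into a separable Hilbert space. The map $f\mapsto a_f$ need not be linear. Define

$$
\Gamma=\inf_{\text{splittings}}\Big\{\frac{\gamma}{n\alpha}+W_n(\{g_f:f\in\mathcal F\})\Big\}. \tag{2}
$$

If the remainders must vanish, the least $\gamma$ is the factorization norm $\gamma_2$ used in [9]. If $\gamma=0$, only the uniform sampling error of $\mathcal F$ remains. Our first result is a lower bound.

**Theorem 3.** *Under (A2), every $\alpha$-CDP release of rank at most $\kappa$, where $\kappa\ge1$, satisfies*

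$$
R(\mu)\ge\frac{\Gamma}{8\lceil\log_2(2\kappa)\rceil^2}.
$$

The splitting comes from the influence functions of the release. Privacy makes them linear in a common feature vector. The work is to show that removing the higher-order terms of the bias costs only a logarithmic factor.

*Proof.* Let $D\sim\mu^n$ and assume $R=R(\mu)<\infty$. Define

$$
\ell_f(x)=\sum_{i=1}^nE[\psi_f(D^{i,x})-\psi_f(D)]=E\Big[\varepsilon_f\sum_i\lambda_{i,x}\Big].
$$

In the Hilbert space of square integrable functions of $(D,Z)$, take

$$
\phi(x)=\frac{\sum_i\lambda_{i,x}}{\sqrt2\,n\alpha},\qquad a_f=\sqrt2\,n\alpha\,\varepsilon_f .
$$

By Lemma 2, $\ell_f=\langle a_f,\phi\rangle$ gives a splitting of size $\sqrt2\,n\alpha R$. It remains to bound $W_n(\{f-\ell_f\})$.

For a random element $u$ of $\ell_\infty(\mathcal F)$, write $\|u\|_*=(E\|u\|_\infty^2)^{1/2}$. The bias $e(D)=(\psi_f(D)-P_nf)_f$ satisfies $\|e\|_*\le R$. The vector $\psi(D)=(\psi_f(D))_f$ lies almost surely in a fixed subspace $V\subset\ell_\infty(\mathcal F)$ of dimension at most $\kappa$. Together with (A2), this makes $e$ Bochner square integrable.

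Let $e=\sum_{k=0}^ne_k$ be the Hoeffding decomposition, grouped by degree. Averaging $e_1$ over permutations of the records gives the vector $((P_n-\mu)(\ell_f-f))_f$, since $\mu\ell_f=0$. Hence

$$
W_n(\{f-\ell_f\})\le\|e_1\|_* . \tag{3}
$$

Because $P_nf$ has degree one, $e_k$ takes values in $V$ for $k\ge2$. By Auerbach's lemma, $V$ has a basis of unit vectors $v_j$ whose coordinate functionals $v_j^*$ have norm one. Extend these functionals to $\ell_\infty(\mathcal F)$ with the same norm. For $k\ge2$,

$$
e_k=\sum_j(v_j^*e)_k\,v_j .
$$

Scalar Hoeffding projections are contractions in $L^2$, so $\|e_k\|_*\le\kappa R$ for $k\ge2$.

Obtain $D_\rho$ from $D$ by independently keeping each record with probability $\rho$ and otherwise redrawing it from $\mu$. Then $E[e(D_\rho)\mid D]=\sum_k\rho^ke_k$, and this has norm at most $R$ by Jensen's inequality. Put $K=\lceil\log_2(2\kappa)\rceil$. For $0\le\rho\le1/2$,

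$$
\Big\|\sum_{k\le K}\rho^ke_k\Big\|_*\le R+\kappa R\sum_{k>K}2^{-k}\le\tfrac32R .
$$

The Markov brothers' inequality says that a real polynomial $p$ of degree at most $K$ on an interval of length $L$ satisfies $\max|p'|\le(2K^2/L)\max|p|$. Apply it at $\rho=0$, after composing with a linear functional that norms $e_1$. This gives $\|e_1\|_*\le6K^2R$. By (3), $\Gamma\le(\sqrt2+6K^2)R\le8K^2R$. ∎

### 3.1 Algorithm based on perturbed features

We describe the algorithm for a finite universe of $N$ cells, each of positive $\mu$-mass. The features can then be taken in $\mathbb R^N$. From now on, $C$ denotes an absolute constant unless stated otherwise.

**Algorithm 1 (Perturbed features with a synthetic remainder)**

Input: $D$, $\alpha$, $\mu$, $B$, and a splitting of $\mathcal F$.

1. Release $Z_1=P_n\phi+3\xi/(n\alpha)$, where $\xi\sim N(0,I_N)$.
2. Release the distribution $\hat P$ given by Lemma 5 for $\mathcal G=\{g_f\}$.
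3. For any $f$, the analyst computes $A_f=\langle a_f,Z_1\rangle+\hat Pg_f$.

**Theorem 4** (Statistical utility of Algorithm 1). *Assume (A1)–(A2) and let $\eta>0$. Take a partition into $N$ cells that satisfies (A2) with tolerance $\eta/(2\sqrt B)$. With a suitable splitting, Algorithm 1 applied to these cells is $\alpha$-CDP, has rank at most $2N$, and satisfies*

$$
\sup_{P\in\mathcal P_B}R(P)\le C(B/\alpha)\,\Gamma+\eta .
$$

*If $B=1$, the bound is $3\Gamma+\eta$.*

For fixed $\alpha$ and $B$ and a universe of $N$ points, Theorems 3 and 4 determine the minimax risk over releases of rank at most $\kappa$, for any $\kappa\ge2N$, within a factor $O(\log^2\kappa)$. This factor does not depend on the number of scores.

**Lemma 5.** *On a finite universe there is a purely $(\alpha/2)$-differentially private $\hat P\in\mathcal P_B$ such that, under every $P\in\mathcal P_B$,*

$$
\big(E\|\hat P-P_n\|_{\mathcal G}^2\big)^{1/2}\le C(B/\alpha)\,W_n(\mathcal G).
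$$

*Proof.* Center $\mathcal G$ under $\mu$ and write $W=W_n(\mathcal G)$. We first show that $P\le b\mu$ implies

$$
\big(E_{P^n}\|P_n-P\|_{\mathcal G}^2\big)^{1/2}\le8bW. \tag{4}
$$

Let $s_P(k)$ be the $L^2$ norm of $\|\sum_{i\le k}\sigma_i\delta_{X_i}\|_{\mathcal G}$, where $X_i\sim P$ and the $\sigma_i$ are independent random signs. This is nondecreasing and subadditive in $k$, so $s_P(k)\ge k\,s_P(n)/(2n)$ for $k\le n$. Write $\mu$ as a mixture that gives weight $1/b$ to $P$. Averaging out the signs of the records from the other component gives

$$
s_\mu(n)^2\ge E\,s_P(K)^2\ge s_P(n)^2/(4b^2),\qquad K\sim\mathrm{Bin}(n,1/b).
$$

By symmetrization, the left side of (4) is at most $2s_P(n)/n$, and $s_\mu(n)\le2nW$. This proves (4).

Put $\rho=\alpha/(8B)$. Keep each record with probability $\rho$ and otherwise redraw it from $\mu$. The new sample is drawn from $(1-\rho)\mu+\rho P$. This law has a $\mu$-density bounded by $2$, and any two values of that density have ratio at most $e^{\alpha/4}$. For any prior on $\mathcal P_B$, a posterior draw $\hat P$ given the new sample is therefore $(\alpha/2)$-differentially private.

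Let $\tilde P_n$ be the new empirical distribution. By (4), the estimator $\mu+(\tilde P_n-\mu)/\rho$ has root mean square distance at most $16W/\rho$ from $P$. Jointly with the new sample, $\hat P$ has the same law as $P$. Hence the Bayes risk satisfies $E\|\hat P-P\|_{\mathcal G}^2\le(32W/\rho)^2$.

The $(\alpha/2)$-differentially private kernels from the finite set $\mathcal X^n$ to the compact set $\mathcal P_B$ form a convex, weakly compact set. The Bayes risk is affine and continuous in the kernel and in the prior. By the minimax theorem, one kernel attains the same bound for every $P$. Applying (4) with $b=B$ finishes the proof. ∎

*Proof of Theorem 4.* Take a splitting arbitrarily close to the infimum in (2), and replace $f$, $\phi$ and $g_f$ by their cell averages. By Jensen's inequality, neither term in (2) increases. Replacing $f$ by $\bar f$ changes the risk by at most $\eta/2$.

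Step 1 is $(2\alpha/3)$-CDP and Step 2 is $(\alpha/2)$-CDP, so the release is $\alpha$-CDP. The decoders are linear in $2N$ numbers. Finally, for the discretized problem,

$$
A_f-P_nf=\frac{3\langle a_f,\xi\rangle}{n\alpha}+(\hat P-P_n)g_f . \tag{5}
$$

The first term has standard deviation at most $3\gamma/(n\alpha)$. Lemma 5 bounds the second uniformly in $f$. If $B=1$, then $\hat P=\mu$ and the second term contributes $W_n(\{g_f\})$. ∎

**Corollary 6** (M-estimators). *Assume (A1)–(A2) with $\alpha$ and $B$ fixed. Let $m$ be a contrast in the range of $\mathcal F$, on a bounded convex set $\Theta\subset\mathbb R^p$, whose score is Lipschitz in $\theta$ uniformly in $x$. Suppose that, with probability tending to one, $M_n$ is $c$-strongly convex for a fixed $c>0$ and has an interior minimizer $\hat\theta$. From the release in Theorem 4 one can compute $\tilde\theta$ with*

$$
\|\tilde\theta-\hat\theta\|=O_P\big((\Gamma+n^{-1})\sqrt{\log n}\big).
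$$

*Proof.* Take $\eta=1/n$. Let $\tilde\theta$ minimize the norm of the decoded score over a $1/n$-net of $\Theta$ with $O(n^p)$ points. By (5) and the Gaussian maximal inequality, the largest decoding error on the net is $\Delta=O_P((\Gamma+n^{-1})\sqrt{\log n})$. Comparison with the net point nearest to $\hat\theta$ gives $c\|\tilde\theta-\hat\theta\|\le\|\nabla M_n(\tilde\theta)\|\le2\Delta+O(1/n)$. ∎

### 3.2 Decoders of unrestricted rank

Theorem 3 leaves open whether very complicated decoders can do much better. We now rule this out in the Gaussian model. Identify $f\in\mathbb R^d$ with the score $x\mapsto\langle f,x\rangle$.

**Theorem 7.** *Let $\mu=N(0,I_d)$ and let $\mathcal F\subset\mathbb R^d$ be countable and bounded. Every $\alpha$-CDP release, with arbitrary decoders, satisfies*

$$
R(\mu)\ge\frac{\Gamma}{C\log^{3/2}(2nd)}.
$$

The proof reveals the sample mean along a Brownian path. Privacy confines the gradients of all decoders to a random ellipsoid (Lemma 8). Accuracy forces every large set of scores to contain a pair whose difference is close to several independent copies of that ellipsoid. A matrix inequality (Lemma 9) then replaces these copies by one fixed ellipsoid (Lemma 10), and chaining produces the splitting.

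Let $R>0$ be a finite upper bound for $R(\mu)$, and put $w=\sqrt nR$. Write $X_i=X_i(1)$ for independent standard Brownian motions $X_i(t)$, and set $Y_t=n^{-1/2}\sum_iX_i(t)$. Define

$$
v_f(t,Y_t)=\sqrt n\,E[\varepsilon_f\mid Y_t].
$$

The residuals $X_i-\bar X$ are independent of the path $Y$, so $\varepsilon_f$ and that path are conditionally independent given $Y_1$. Hence $v_f$ is the heat extension of the square integrable function $v_f(1,\cdot)$. It is smooth for $t<1$, the process $v_f(t,Y_t)$ is a square integrable martingale, and

$$
E\sup_f|v_f(t,Y_t)|\le w. \tag{6}
$$

Let $\omega=(t,Y_t)$, with $t$ independent and uniform on $[0,1/2]$. Let $\mathbb B$ be the Euclidean unit ball.

**Lemma 8.** *There is a positive semidefinite matrix $K(\omega)$ such that the vectors $\ell_f(\omega)=f+\nabla v_f(\omega)$ satisfy $\ell_f\ell_f^T\preceq K$ for all $f$, and $\bar K=EK$ has trace at most $4n^2\alpha^2R^2$. With $\mathcal E=\bar K^{1/2}\mathbb B$, we also have $\mathcal F\subset\mathcal E+\sqrt2\,w\mathbb B$.*

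*Proof.* Fix $t\le1/2$ and let $\Delta_i=X_i-X_i(t)$. Differentiating the heat kernel gives

$$
\nabla v_f=\frac{\sqrt n\,E[\varepsilon_f(Y_1-Y_t)\mid Y_t]}{1-t}
=\frac1{1-t}\sum_iE[\psi_f(D)\Delta_i\mid Y_t]-f. \tag{7}
$$

Let $\Delta'\sim N(0,(1-t)I)$ be independent of everything else, and put $X_i'=X_i(t)+\Delta'$. Exchanging $\Delta_i$ with $\Delta'$ and using Lemma 2,

$$
E[\psi_f(D)\Delta_i\mid Y_t]=E[(\psi_f(D^{i,X_i'})-\psi_f(D))\Delta'\mid Y_t]=E[\varepsilon_f\lambda_{i,X_i'}\Delta'\mid Y_t].
$$

Thus $\ell_f=E[\varepsilon_fS\mid Y_t]$, where

$$
S=\frac1{1-t}E_{\Delta'}\Big[\Delta'\sum_i\lambda_{i,X_i'}\Big]
$$

does not depend on $f$. Bessel's inequality in $\Delta'$ and Lemma 2 give

$$
E[\|S\|^2\mid Y_t]\le\frac{2n^2\alpha^2}{1-t}\le4n^2\alpha^2 .
$$

By Cauchy–Schwarz, $K=E[R_D^2\mid Y_t]\,E[SS^T\mid Y_t]$ has the stated properties.

For the last claim, write $f=E\ell_f-E\nabla v_f$. The first vector lies in $\mathcal E$, because $\langle E\ell_f,z\rangle^2\le z^T\bar Kz$ for every $z$. The second has norm at most $\sqrt2\,w$, by the first equality in (7) and Bessel's inequality. ∎

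Set $T=\lceil16\log(4d)\rceil$.

**Lemma 9.** *Let $H_1,\dots,H_T$ be i.i.d. positive definite $d\times d$ matrices with finite mean $\bar H$. With probability at least $3/4$,*

$$
\frac1T\sum_jH_j^{-1}\succeq\frac14\bar H^{-1}.
$$

*Proof.* After a congruence we may assume $\bar H=I$. Put $L_j=(I+H_j)^{-1}$, so that $0\preceq L_j\preceq I$ and $L_j\preceq H_j^{-1}$. Since $(1+x)^{-1}\ge(3-x)/4$ for $x\ge0$, we have $\nu:=\lambda_{\min}(\sum_jEL_j)\ge T/2$. The matrix Chernoff inequality [19, Theorem 1.1] for independent matrices between $0$ and $I$ gives

$$
\Pr\Big\{\lambda_{\min}\Big(\sum_jL_j\Big)\le\nu/2\Big\}\le de^{-\nu/8}\le\frac14 . \qquad ∎
$$

**Lemma 10.** *For $k\ge1$, let $\delta_k^2=128w^2/k$ and $\mathcal C_k=8\mathcal E+4\delta_k\mathbb B$. There is a set $G_k\subset\mathcal F$ with $|G_k|\le2e^{8Tk}$ and $\mathcal F\subset G_k+\mathcal C_k$.*

*Proof.* It suffices to show that every finite $G\subset\mathcal F$ with $|G|\ge2e^{8Tk}$ contains distinct $f,f'$ with $f-f'\in\mathcal C_k$. A maximal set containing no such pair then serves as $G_k$.

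Put $\beta=k/w$. For any probability $\pi$ on $G$, define

$$
\pi_\omega(f)\propto\pi(f)e^{\beta v_f(\omega)},\qquad \Phi_t=\log\sum_f\pi(f)e^{\beta v_f(t,Y_t)}.
$$

By Itô's formula, $\Phi_t$ is a square integrable martingale plus a drift at rate $(\beta^2/2)\operatorname{Var}_{f\sim\pi_\omega}(\nabla v_f)$, where $\operatorname{Var}$ denotes the trace of the covariance. By (6), $E\Phi_{1/2}-\Phi_0\le2\beta w$. Therefore

$$
E_\omega\operatorname{Var}_{f\sim\pi_\omega}(\nabla v_f(\omega))\le8w^2/k. \tag{8}
$$

Take independent copies $\omega_1,\dots,\omega_T$, and let $\pi^*(f)\propto\exp(\beta\sum_jv_f(\omega_j))$ on $G$. For each $j$, apply (8) conditionally on the other copies. By Markov's inequality, (6) and Lemma 9, each of the following events has probability at least $3/4$:

- **(i)** $T^{-1}\sum_j\operatorname{Var}_{f\sim\pi^*}(\nabla v_f(\omega_j))\le32w^2/k$;
- **(ii)** $\sum_j\sup_f|v_f(\omega_j)|\le4Tw$;
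- **(iii)** the conclusion of Lemma 9 holds for $H_j=4K(\omega_j)+\delta_k^2I$.

Fix an outcome at which all three hold. By (ii), $\max_f\pi^*(f)\le e^{8Tk}/|G|\le1/2$, so two independent draws from $\pi^*$ differ with probability at least $1/2$. By (i), there are distinct $f,f'$ with

$$
\frac1T\sum_j\|\nabla v_f(\omega_j)-\nabla v_{f'}(\omega_j)\|^2\le\delta_k^2 .
$$

Let $u=f-f'$. By Lemma 8, $u=b_j+c_j$ with $b_jb_j^T\preceq4K(\omega_j)$ and $T^{-1}\sum_j\|c_j\|^2\le\delta_k^2$. Hence

$$
u^TH_j^{-1}u\le2+2\|c_j\|^2/\delta_k^2 .
$$

Averaging and using (iii) gives $u^T\bar H^{-1}u\le16$. Thus $u\in4(4\bar K+\delta_k^2I)^{1/2}\mathbb B$, and comparing support functions shows that this set lies in $\mathcal C_k$. ∎

*Proof of Theorem 7.* Let $J=\lceil\log_2d\rceil$. For each $f$ and $0\le s\le J$, choose $f_s\in G_{2^s}$ with $f-f_s\in\mathcal C_{2^s}$. Then

$$
f=f_0+\sum_{s=1}^J(f_s-f_{s-1})+(f-f_J).
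$$

The first term lies in $\mathcal E+\sqrt2\,w\mathbb B$ and takes at most $2e^{8T}$ values. The $s$th increment lies in $2\mathcal C_{2^{s-1}}$ and takes at most $4e^{12T2^s}$ values. The last term lies in $\mathcal C_{2^J}$. For every possible value of every term, fix one decomposition into its ellipsoid part and its Euclidean part. Summing gives $f=b_f+z_f$ with $b_f\in(16J+9)\mathcal E$.

For $M$ vectors $z$ of norm at most $\sigma$, the maximum of $|\langle z,Y_1\rangle|$ has $L^2$ norm at most $C\sigma\sqrt{\log(2M)}$. The Euclidean part of the first term, and of each increment, therefore contributes at most $Cw\sqrt T$. The last term contributes at most $4\delta_{2^J}\sqrt d\le Cw$. Since $(P_n-\mu)z=\langle z,Y_1\rangle/\sqrt n$,

$$
W_n(\{z_f\})\le C(J+1)\sqrt T\,R .
$$

It remains to make the features bounded. Write $b_f=\bar K^{1/2}a_f'$ with $\|a_f'\|\le16J+9$. Let $V(x)=\bar K^{1/2}x$ and $\tau=2n\alpha R$, so that $\mu\|V\|^2\le\tau^2$. By Gaussian concentration, a level $L=C\tau\sqrt{\log(2n)}$ gives $\mu(\|V\|^2\mathbf 1\{\|V\|>L\})\le\tau^2/n$. Take

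$$
\phi=L^{-1}V\,\mathbf 1\{\|V\|\le L\},\qquad a_f=La_f' .
$$

The truncation adds at most $(16J+9)\tau/n\le C(J+1)R$ to $W_n$. The size of this splitting satisfies $\gamma/(n\alpha)\le C(J+1)\sqrt{\log(2n)}\,R$. Adding the bounds proves the theorem. ∎

## 4 Applications

### 4.1 Regression on derived variables

Let $\mu$ be uniform on $[0,1]^d\times\{-1,1\}$. Let $\mathcal F_r$ consist of the scores $(x,y)\mapsto yF(Ux)$, where $U$ is an $r\times d$ matrix with orthonormal rows and $F:\mathbb R^r\to[-1,1]$ is 1-Lipschitz. The analyst chooses both $U$ and $F$. Constants in this subsection depend on $d$.

**Proposition 11.** *If $3\le r\le d$ and $n\alpha\ge1$, then for the class $\mathcal F_r$,*

$$
\Gamma\asymp\min\{n^{-1/r},(n\alpha)^{-2/d}\}.
$$

For fixed $\alpha$ and $B$, Theorems 3 and 4 make this the optimal rate among releases of polynomial rank, up to a factor $\log^2n$. When $d\ge2r$, ordinary synthetic data attain it. When $d<2r$, a perturbed multiscale histogram does.

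*Proof.* The class has sup-norm metric entropy $O(\eta^{-r})$ at scale $\eta$. Dudley's entropy bound gives $W_n(\mathcal F_r)=O(n^{-1/r})$, which is the first upper bound, with $\gamma=0$.

For the second, take $2^{-J}\asymp(n\alpha)^{-2/d}$. Use the features $c\,2^{(j-J)/4}y\mathbf 1\{x\in Q\}$, for dyadic cubes $Q$ of level $j\le J$, with $c$ chosen so that $\|\phi\|\le1$. Successive dyadic averages of $F(Ux)$ differ by $O(2^{-j})$. Representing the level-$J$ average therefore costs

$$
\gamma^2\le C\sum_{j\le J}2^{j(d-2)}2^{(J-j)/2}\le C2^{J(d-2)} .
$$

The remainder is uniformly $O(2^{-J})$, so both terms in (2) are $O(2^{-J})$.

For the lower bound, put $h=c_0\min\{n^{-1/r},(n\alpha)^{-2/d}\}$ with $c_0$ small. Fix a nonzero smooth $\zeta$ supported in $(0,1)^r$, with $|\zeta|\le1$, $\|\nabla\zeta\|\le1$, and $\hat\zeta$ vanishing to order $d$ at the origin. Draw $U$ from Haar measure, $v$ uniformly from $[0,1]^r$, and independent signs $\sigma_c$ for $c\in\mathbb Z^r$. Set

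$$
\zeta_c(x)=\zeta(Ux/h-v-c),\qquad f(x,y)=hy\sum_c\sigma_c\zeta_c(x).
$$

Then $f\in\mathcal F_r$. Say that a record visits $c$ if $Ux/h-v\in c+[0,1)^r$. Draw the $i$th record with $\mu$-density $1+H_i$, where

$$
H_i(x,y)=y\sum_{c\text{ not yet visited}}\sigma_c\zeta_c(x).
$$

Given $U$, $v$ and the earlier records, the unvisited signs remain independent and uniform. Hence $D\sim\mu^n$, independently of $(U,v)$. For any splitting, with inner products in $L^2(\mu)$,

$$
W_n(\{g_f\})\ge E(P_n-\mu)g_f\ge\frac1n\sum_i\Big(E\langle H_i,f\rangle-\gamma\,E\|\mu(H_i\phi)\|\Big). \tag{9}
$$

Each $c$ is visited with probability at most $Cnh^r\le1/2$. Averaging over $v$ gives $E\langle H_i,f\rangle\ge h\|\zeta\|_2^2/2$.

To bound the other term, let $\varphi$ be a coordinate of $\phi$. Let $\varphi_0(x)$ be the average of $y\varphi(x,y)$ over $y$, extended by zero outside the cube. Averaging over the signs and then over $v$ gives

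$$
E\langle H_i,\varphi\rangle^2\le E\sum_c\Big(\int\zeta_c\varphi_0\Big)^2
=(2\pi)^{-r}E_U\int|\hat\zeta(\xi)|^2\,|\hat\varphi_0(U^T\xi/h)|^2\,d\xi .
$$

The image of $|\hat\zeta(\xi)|^2d\xi\,dU$ under $U^T\xi$ is rotation invariant in $\mathbb R^d$. Its density at radius $s$ is at most $Cs^{r-d}\max_{\|\xi\|=s}|\hat\zeta(\xi)|^2\le C$. By scaling and Plancherel's theorem, the last display is at most $Ch^d\mu(\varphi^2)$.

Summing over coordinates, (9) gives $W_n(\{g_f\})\ge h\|\zeta\|_2^2/2-C\gamma h^{d/2}$. For small $c_0$ we have $Ch^{d/2}\le1/(n\alpha)$, so $\Gamma\ge h\|\zeta\|_2^2/2$. ∎

### 4.2 Plugging in can be far from optimal

Call a release *plug-in* if it outputs real weights $Z(x)$ and uses $A_f=\sum_xZ(x)f(x)$, as the histogram algorithms of [1] do. Algorithm 1 is more flexible, because $a_f$ may be nonlinear in $f$. This flexibility can be essential.

**Proposition 12.** *Let $n\ge6$, and let $\mu$ be uniform on a Boolean cube with $N\in[n^4,2n^4]$ points. Let $\mathcal F$ consist of all parity functions and all indicators of sets with at most $n$ points. Then*

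$$
\Gamma\le\frac1{\alpha\sqrt n}+C\sqrt{\frac{\log n}{n}},
$$

*while every $\alpha$-CDP plug-in release has $R(\mu)\ge1/2$.*

*Proof.* Use histogram features, so that $\phi(x)$ is the $x$th coordinate vector. Take $a_f=f$ for indicators and $a_f=0$ for parities. Then $\gamma\le\sqrt n$ and there are $N$ nonzero remainders, each bounded by one. This proves the first claim.

For a plug-in release, write $R=R(\mu)$. Parseval's identity for the parities gives $E\|Z-P_n\|_{\ell_2}^2\le R^2$. For $x\sim\mu$ independent of $(D,Z)$, it follows that $EZ(x)^2\le(1+R)^2/N$. A change of measure and Lemma 2 give

$$
E|Z(X_i)|=E\big[|Z(x)|(1+\lambda_{i,x})\big]\le\sqrt3(1+R)/\sqrt N .
$$

The indicator $f$ of the observed points has $P_nf=1$ and $|A_f|\le\sum_i|Z(X_i)|$. Hence $R\ge1-\sqrt3(1+R)/n$, which implies $R\ge1/2$. ∎

## 5 Further Discussions

Formula (2) reduces the design of a release to an approximation problem. One looks for a small ellipsoid of functions that accounts for the scores up to a remainder that can be learned uniformly from the data. The remainder need not be pointwise small, which distinguishes (2) from the approximate factorization norm of [9].

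Several questions remain. For non-Gaussian data we have not excluded gains from decoders of very high rank. Algorithm 1 uses Gaussian noise, so the matching upper bound is for concentrated rather than pure differential privacy. The algorithm needs a known reference distribution, and we do not claim sharp dependence on $\alpha$ or $B$ when $B>1$. Its second step comes from a minimax argument and need not be computationally efficient. Finally, our lower bounds concern reproducing the non-private analyses of a typical sample. If the score must be chosen independently of the sample and only a population parameter is sought, a different formula may apply.
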